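# Selecting Probabilistic Theories in a Redundant Language

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pednault asked whether the minimum description length rule converges to optimal theories on every observation stream that has one. This paper shows that it need not. The languages considered are those of universal prefix-free machines, with program lengths increased by a computable, nondecreasing padding that has bounded increments. For every unbounded padding, however slowly it grows, we construct a machine and a stream on which the fair coin is optimal, yet the selected theory infinitely often stakes everything on the next bit and loses. On every other universal machine, such theories come within a constant number of bits of being selected. The result is sharp. A rule that adds a nondecreasing surcharge for program length converges for all universal machines, on all streams having an optimal theory, exactly when the padding is bounded or the surcharge is unbounded. We also show that on such a stream only finitely many of the selected theories lie in any computably enumerable set of theories.

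## 1. INTRODUCTION

Most convergence results for the minimum description length (MDL) principle [Rissanen 1978] assume a random source and hold with probability one. Pednault [1988] sought a guarantee for each individual stream. He treats a theory $q$ as a program for betting on binary data, and measures its performance on a string $x$ by

$$d(x\,\|\,q)=\ell(q)-\log q(x)-\min_{q'}\,[\ell(q')-\log q'(x)], \tag{1}$$

where $\ell(q)$ is the length of the program and $q(x)$ is the probability it gives to $x$. A theory is optimal for a stream if $d$ stays bounded along that stream.

Pednault proved that minimizing $\ell(q)+d(x\|q)$ eventually selects only optimal theories, provided one exists. This rule charges for the program twice. He left open whether the same holds for MDL, which charges once. Both rules minimize an expression of the form

$$e(\ell(q))+d(x\,\|\,q), \tag{2}$$

so the question is how small the surcharge $e$ can be made.

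Later work has addressed related questions. Barron and Cover [1991], Poland and Hutter [2005], and Hutter [2009] prove convergence for data drawn from a member of a countable class. Li *et al.* [2026] bound the expected prediction error when the minimization has a constant additive error. They also give counterexamples for reduced penalties and for multiplicative errors. Leike and Hutter [2014] show that MDL can alternate forever between two models, which Pednault's criterion allows. Closest to Pednault's theorem is that of Milovanov [2020], who charges three times the prefix complexity and obtains convergent predictions on every stream that is Martin-Löf random for a computable measure. None of these results decides whether the existence of an optimal theory is enough for MDL.

This paper shows that the answer depends on the programming language, which Pednault does not fix. Take a universal prefix-free machine and let a program of $k$ bits cost $k+h(k)$ bits, where $h$ is computable, nondecreasing, and has bounded increments. Storing seven useful bits in each byte is an example. If $h$ is bounded, convergence follows from standard facts about randomness. Our main result, Theorem 3, is that for every unbounded $h$ and every bounded nondecreasing surcharge, convergence fails on some universal machine. Even $h(k)=\log^*k$ is too much redundancy for MDL.

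The difficulty is to let infinitely many theories come close to the minimum while one fixed theory remains optimal. The obvious candidates are theories that memorize parts of the data. Theorem 2 shows that these cannot work, nor can any other enumerable family: its members could bet against one another until one of them left the fixed theory far behind. Our construction therefore uses theories that cannot be effectively told apart from programs that hang.

## 2. MEASURING THEORIES

Strings and streams are binary, and logarithms are in base two. We write $b_{1:n}$ for the first $n$ bits of a stream $b$, and $\varnothing$ for the empty string. The notation $x\preceq y$ means that $x$ is a prefix of $y$, and $[x,y]=\{z:x\preceq z\preceq y\}$. The children of $x$ are $x0$ and $x1$. "Enumerable" means computably enumerable.

A *gambling function* $p$ specifies the fractions $p(0\mid x)$ and $p(1\mid x)=1-p(0\mid x)$ of one's capital to stake on the bit after $x$. The product of these fractions along $x$ is $p(x)$, and the resulting capital is $2^{|x|}p(x)$. The *fair coin* has $p(x)=2^{-|x|}$. An algorithm computes $p$ if it returns rational approximations to the fractions, for every string and to any requested accuracy.

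**Definition 1.** A *machine* is a partial computable map from a prefix-free set of strings, its *programs*, to algorithms. A machine $U$ is *universal* if for every machine $U'$ there is a constant $a$ such that each algorithm $U'(z)$ equals $U(q)$ for some $q$ with $|q|\le |z|+a$. A *theory* is a program whose algorithm computes a gambling function. We use the same letter for the theory and the function.

**Definition 2.** A *padding* is a computable nondecreasing function $h:\mathbb N\to\mathbb N$ with bounded increments. A *language* consists of a universal machine $U$ and a padding $h$. Lengths in this language are given by
$$\ell(q)=f(|q|),\qquad f(k)=k+h(k).$$

Because the increments are bounded, an algorithm with a $k$-bit program on any fixed machine has a program $q$ in the language with $\ell(q)\le f(k)+O(1)$. In particular, a fixed computable transformation of programs costs only a constant number of bits.

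**Definition 3.** A theory $q$ is *optimal* for $b$ if $d(b_{1:n}\|q)$ is bounded. It is a *$C$-contender* on $b$ if $d(b_{1:n}\|q)\le C$ for some $n$. A *surcharge* is a nondecreasing function $e:\mathbb N\to\mathbb N$, and the *$e$-rule* selects the theories that minimize Expression 2. The rule *converges* on $b$ if, for all large $n$, every theory it selects at $b_{1:n}$ is optimal.

Optimality and convergence correspond to Pednault's Conditions 10 and 11. MDL has $e=0$, and his rule has $e(\ell)=\ell$. The minima exist because there are finitely many programs of each length.

We need exact rational bets, including for programs that later hang. For each program $q$, define a rounded function $\tilde q$ level by level. Level 0 is *ready* once $U(q)$ has been computed, and $\tilde q(\varnothing)=1$. Level $n+1$ is ready once level $n$ is ready and the algorithm has returned an estimate of $q(0\mid x)$, at requested accuracy $\epsilon=2^{-n-3}$, for every $x$ of length $n$. Clip the estimate to a number $y\in[0,1]$ and set
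$$\tilde q(0\mid x)=\frac{y+\epsilon}{1+2\epsilon}.$$

Call $q$ *total* if all its levels become ready. Every theory is total, and satisfies $\tilde q(x)\ge q(x)/2$ because $\prod_{n\ge0}(1+2^{-n-2})<2$.

Let $\Pi$ be the set of programs and $T$ the set of total programs. Let $R(n,u)$ be the finite set of programs whose level $n$ is ready after $u$ steps of a fixed dovetailed simulation. The sets $R(n)=\bigcup_uR(n,u)$ decrease to $T$. Subscripts restrict the unpadded length, so that for example $T_{(r,r']}=\{q\in T:r<|q|\le r'\}$.

The *score* of a program is
$$s_q(x)=2^{|x|-\ell(q)}\,\tilde q(x),$$
or zero if level $|x|$ never becomes ready. For a set $A$ of programs, write
$$S_A=\sum_{q\in A}s_q,\qquad W_r=S_{T_{>r}}.$$

These sums converge by Kraft's inequality. If $A\subseteq T$, then $S_A$ is a martingale: its value at a string is the average of its values at the children. In general it is a supermartingale. We will use Ville's inequality, which says that under fair coin tossing a nonnegative supermartingale starting at $v$ reaches $a$ with probability at most $v/a$.

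## 3. LIMITING THE CONTENDERS

We first identify the cases in which a counterexample is impossible. Throughout this section, fix a language and a stream $b$ that has an optimal theory. Let $p$ be a theory computing the rounded version of that theory. Then $p$ is positive, exactly computable, and optimal. Its optimality means that

$$\sup_{\text{theories }q}\ \sup_n\ 2^{-\ell(q)}\,\frac{q(b_{1:n})}{p(b_{1:n})}<\infty. \tag{3}$$

Given an integer $C$, put $\kappa=2^{-\ell(p)-C-1}$. Say that a program $q$ *qualifies* at $x$ if $x$ is minimal, in the prefix order, among the strings where $\tilde q$ is defined and

$$2^{-\ell(q)}\tilde q(x)\ge\kappa\,p(x). \tag{4}$$

Every $C$-contender qualifies at a prefix of $b$.

The following lemma is a case of Pednault's Theorem 1. We prove it by the usual upcrossing strategy.

**Lemma 1.** If $d(b_{1:n}\|q)\le C$ for infinitely many $n$, then $q$ is optimal.

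*Proof.* Along $b$, the ratio $q/p$ exceeds $\kappa$ infinitely often, and hence is never zero. If $q$ is not optimal, the ratio has lower limit zero. Consider a gambler who estimates the ratio to within $\kappa/10$. He copies $q$ from each time the estimate falls below $\kappa/5$ until it next exceeds $4\kappa/5$, and otherwise copies $p$. He completes infinitely many such rounds, and each multiplies his ratio to $p$ by at least $7/3$. This contradicts Condition 3. ∎

**Theorem 1.** Suppose that $b$ has an optimal theory, and that the surcharge $e$ is unbounded or the padding $h$ is bounded. Then the $e$-rule selects only finitely many theories along $b$, and it converges on $b$.

The first case is Pednault's argument. The second uses two standard facts about a computable measure $p$ [see Shen *et al.* 2017], in which $K$ denotes prefix complexity.

- (Levin–Schnorr.) If $K(b_{1:n})\ge-\log p(b_{1:n})-O(1)$, then $b$ is Martin-Löf random for $p$.
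- (Solovay.) Such a stream belongs to only finitely many members of any uniformly enumerable sequence of open sets whose $p$-measures have a finite sum.

*Proof.* Choose an integer $C\ge e(\ell(p))+\sup_n d(b_{1:n}\|p)$. Every selected theory $q$ is a $C$-contender and has $e(\ell(q))\le C$. If $e$ is unbounded, only finitely many theories satisfy the last inequality.

Suppose that $h$ is bounded. The gambling function that stakes everything on $x$ and then bets evenly has a theory of length at most $K(x)+O(1)$. By Condition 3, $b$ is therefore Martin-Löf random for $p$. The streams on which a program $q$ qualifies form an open set, enumerable uniformly in $q$, of $p$-measure at most $2^{-\ell(q)}/\kappa$. These measures have a finite sum, so only finitely many programs qualify on $b$.

In both cases finitely many theories are selected. Those selected infinitely often are optimal by Lemma 1. ∎

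When $h$ is unbounded, Condition 3 no longer gives the bound on $K$. Even so, a lottery limits where the contenders can come from.

**Theorem 2.** In any language, suppose that $b$ has an optimal theory. Then, for every $C$, each enumerable set of theories contains only finitely many $C$-contenders on $b$.

*Proof.* Suppose that infinitely many members of an enumerable set $E$ of theories qualify on $b$. Then $p(b_{1:n})\to0$ by Condition 4. Enumerate $E$ without repetition. As in arithmetic coding, associate with each string $y$ an interval $J(y)\subseteq[0,1]$ of length $p(y)$, divided between $J(y0)$ and $J(y1)$.

For $i\ge1$, the $i$th *draw* begins, along any stream, at the first prefix $\nu$ by which at least $4^i$ of the first $|\nu|$ members of $E$ have qualified. Cut $J(\nu)$ into $4^i$ equal intervals, called tickets. Give one to each of the first $4^i$ of those qualified members. Define
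$$X_{q,i}(y)=4^i\,\frac{|J(y)\cap\text{ticket of }q|}{p(y)}$$
if the $i$th draw has begun at a prefix of $y$ and $q$ holds a ticket in it. Otherwise let $X_{q,i}(y)=1$. Put $X_q=\sum_{i\ge1}2^{-i}X_{q,i}$.

Only draws with $4^i\le|y|$ can have begun by $y$, so $X_q(y)$ is a computable positive rational. The value of $pX_q$ at a string is the sum of its values at the children. Also, $X_q=1$ at any string where $q$ qualifies. We can therefore define a gambling function $q'$ that follows $\tilde q$ until $q$ qualifies, say at $\rho$, and thereafter equals
$$q'(y)=\frac{\tilde q(\rho)}{p(\rho)}\,p(y)X_q(y).$$
This is a fixed computable transformation, so $q'$ has a theory with $\ell(q')\le\ell(q)+O(1)$.

Every draw begins along $b$. If the $i$th begins at $\nu$, take a prefix $y$ of $b$ with $p(y)\le4^{-i}p(\nu)$. Some ticket covers at least half of $J(y)$, and its holder $q$ satisfies
$$2^{-\ell(q)}q'(y)/p(y)\ge\kappa\,2^{i-1}.$$
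Since $i$ is arbitrary, this contradicts Condition 3. ∎

## 4. KEEPING ALL SCORES BOUNDED

We now begin the counterexample. Fix a language with an unbounded padding. Call a string $x$ *safe* if $s_q(x)\le4$ for every total $q$. We want a stream with safe prefixes on which infinitely many theories attain a fixed positive score.

Bounding the sum of all scores will not do, since every new contender can add a constant to it. We will instead maintain a certificate of safety and renew it after each contender.

**Definition 4.** Consider a function on the extensions of a string $\sigma$ of the form
$$G=N+L\,W_r,$$
where $N$ is a nonnegative, exactly computable, rational-valued martingale, $L\ge1$ is rational, and $r\in\mathbb N$. A string $\rho\succeq\sigma$ is *$G$-reachable* if $G<1$ throughout $[\sigma,\rho]$. We call $G$ a *guard at $\sigma$* if $G(\sigma)<1$ and every $G$-reachable string is safe.

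The function $W_0=S_T$ is a guard at $\varnothing$. Its initial value is below 1 by Kraft's inequality, since some programs are not total. A guard at $\sigma$ also restricts to a guard at each of its reachable strings.

The first step is to obtain a guard with a small value. We use the familiar device of moving to a point where a martingale is near its infimum and subtracting the capital it can no longer lose.

**Lemma 2.** If $G$ is a guard at $\sigma$, then some $G$-reachable string $\sigma'$ has a guard $G'$ with $G'(\sigma')<1/32$.

*Proof.* Let $a<1$ be the infimum of $G=N+LW_r$ over its reachable strings. Each child of a reachable string has $G\ge a$, since it either is reachable or has $G\ge1$. Choose rationals $\theta,\eta>0$ and $a'$ with
$$\theta<1-a,\qquad 4\eta/\theta+\eta<1/32,\qquad a-3\eta\le a'\le a-2\eta.$$
Choose a reachable $\sigma'$ with $G(\sigma')<a+\eta$, and then $r'\ge r$ with $LW_{r'}(\sigma')<\eta^2$.

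The martingale $F=G-LW_{r'}$ is exactly computable, because $T_{(r,r']}$ is finite. It satisfies $F(\sigma')>a'$. Let $F^*$ follow $F$ from $\sigma'$, but freeze at the first string that has a child with $F<a'$. Then $F^*\ge a'$. Set
$$G'=\frac{F^*-a'}{\theta}+\frac L\eta\,W_{r'}.$$
This has the required form, and $G'(\sigma')<4\eta/\theta+\eta<1/32$.

We show by induction that each $G'$-reachable $\rho$ is $G$-reachable and that $F^*$ has not frozen before $\rho$. This holds at $\sigma'$. Suppose it holds at a $G'$-reachable $\rho$. Since $LW_{r'}(\rho)<\eta$, both children have $LW_{r'}<2\eta$. Both also have $G\ge a$, and hence $F>a'$. So $F^*$ does not freeze at $\rho$. At a child where $G'<1$, we obtain $G<a'+\theta+\eta<1$. This completes the induction and shows that $G'$ is a guard. ∎

The coefficient $L$ may now be enormous. A new contender would then push the guard far above 1. The next lemma lets us remove certain slow programs from the guard while still controlling the short ones.

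**Lemma 3.** Let $G=N+LW_r$ be a guard at $\sigma$. There is a computable function $t$ with the following property. Suppose that $r'\ge r$, that $V\subseteq T$, and that
$$R(n,t(n))_{(r,r']}\subseteq V\quad\text{for infinitely many }n. \tag{5}$$
If $N+L(S_V+W_{r'})<1/2$ throughout $[\sigma,\rho]$, then $s_q(\rho)\le4$ for all $q\in T_{\le r}$.

*Proof.* Let $O$ be the set of $\rho\succeq\sigma$ such that $s_q(\rho)>4$ for some $q\in T_{\le r}$. It is decidable because $T_{\le r}$ is finite. For each $\rho\in O$, the guard is at least 1 somewhere on $[\sigma,\rho]$.

Given $n$, any finite subset of $T$ lies in $R(n,u)$ for large $u$. Hence some $u$ satisfies
$$\max_{[\sigma,\rho]}\bigl(N+L\,S_{R(n,u)_{>r}}\bigr)\ge\tfrac12\quad\text{for all }\rho\in O\text{ with }|\rho|\le n.$$
This condition is decidable. Let $t(n)$ be the least such $u$.

Now fix $\rho\in O$. For the infinitely many $n\ge|\rho|$ given by Condition 5,
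$$\max_{[\sigma,\rho]}\bigl(N+LS_V+L\,S_{R(n)_{>r'}}\bigr)\ge\tfrac12.$$
As $n$ grows, $S_{R(n)_{>r'}}$ decreases pointwise to $W_{r'}$. Since $[\sigma,\rho]$ is finite, $N+L(S_V+W_{r'})\ge1/2$ somewhere on it. ∎

## 5. ADMITTING A NEW CONTENDER

A new contender of about $k$ bits must win on a path where shorter programs, and the set $V$ of Lemma 3, gain little. It can be told how many shorter programs are total, a standard form of advice. There is no room to tell it $V$ as well. We therefore place a very small bet for every possible $V$, and replace a bet whenever longer programs would profit too much from it. The replacement device resembles one of Kučera and Slaman [2001]. Unbounded padding is what leaves enough short programs to carry all the bets.

**Lemma 4.** There is a constant $c>0$, depending only on the language, with the following property. Suppose that $\sigma$ has a guard $G$ with $G(\sigma)<1/32$. Then for every $M$ there is a proper extension $\tau$ of $\sigma$ such that:

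(1) Every string in $[\sigma,\tau]$ is safe, and $\tau$ has a guard.

(2) Some theory $q$ with $\ell(q)>M$ has $s_q(\tau)\ge c$.

*Proof.* **Reserving programs.** Choose a computable sequence $1\le k_1<k_2<\cdots$ along which $h$ strictly increases. Put
$$Z_j=1+\sum_{q\in\Pi}\min\{1,\,2^{f(k_j)-\ell(q)}\}.$$
The contribution of a program $q$ to $\sum_j2^{-k_j}Z_j$ is
$$\sum_{j:\,k_j\ge|q|}2^{-k_j}+2^{-|q|}\sum_{j:\,k_j<|q|}2^{h(k_j)-h(|q|)}\le4\cdot2^{-|q|},$$
because the exponents in the second sum are distinct nonpositive integers. Therefore

$$\sum_j2^{-k_j}Z_j\le5. \tag{6}$$

The Kraft–Chaitin theorem [see Downey and Hirschfeldt 2010] states that an enumerable list of requests for codewords, with lengths $l$ satisfying $\sum2^{-l}\le1$, can be met by a prefix-free code with a partial computable decoder. The pairs of positive integers $(j,v)$ with $v<7Z_j$ are enumerable. By Equation 6, each can be given a codeword of length $k_j+6$.

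Computably assign to each $j$ a tuple consisting of $\sigma$, $r$, $L$, and indices for $N$ and $t$, so that every tuple occurs infinitely often. Below we describe a procedure that takes $j$ and lists some algorithms. Define a machine that maps the codeword for $(j,v)$ to the $v$th algorithm listed. By universality, that algorithm has a program $q$ with

$$\ell(q)\le f(k_j)+c_0, \tag{7}$$

where $c_0$ depends only on the language. Let $c=2^{-c_0-1}$.

The procedure may misbehave on meaningless tuples, which does no harm. We analyze it for a $j$ whose tuple describes the given guard $G=N+LW_r$ and the function $t$ of Lemma 3. Write
$$k=k_j,\qquad Z=Z_j,\qquad \omega=2^{|\sigma|-f(k)}.$$
By Equation 6 we may take $j$ so large that $k>r$, $f(k)>M+3$, and $Z\omega<1/8$.

**Streams to avoid.** Compute $r'>k$ with $8L\,2^{-h(r')}\le2^{-f(k)}$, and put
$$Y=S_{\Pi_{>k}}+8L\,S_{\Pi_{>r'}}.$$
This supermartingale is computably approximable from below, and $Y(\varnothing)\le Z2^{-f(k)}$. Let $B$ be the set of streams having a prefix with $Y>1$. It is the union of a computable increasing sequence of sets $B_i$, each a finite union of cylinders. Let $P$ be the fair-coin measure conditioned on $\sigma$. Ville's inequality gives

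$$P(B)\le Z\omega<1/8. \tag{8}$$

**Placing targets.** A *label* is a pair $(g,V)$, where $0\le g\le2^k$ and $V$ is a set of strings with lengths in $(r,r']$. Let $I$ be the least power of two that is at least the number of labels. Define $\delta$ and $m$ by
$$\delta=\omega/I=2^{-m}.$$
For $i\ge0$ put $n_i=|\sigma|+im$, and let *block $i$* consist of positions $n_i+1,\dots,n_{i+1}$.

There is one process for each $g$. Process $g$ handles, in increasing order, the blocks with $i\equiv g\pmod{2^k+1}$. At block $i$ it sets $n=n_{i+1}$ and does the following.

(a) It searches for the least $u\ge t(n)$ such that $R(n,u)_{\le k}$ has at least $g$ members. If there is none, the process hangs. Otherwise it puts $V=R(n,u)_{(r,r']}$ and gives the block the label $(g,V)$.

(b) It checks whether every target $D'$ previously placed with this label satisfies $P(D'\cap B_i)>\delta/2$. If not, it moves on to its next block.

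(c) If so, it places a new target. The function $Q=N+LS_V$ is known exactly, and is a martingale, up to level $n$. The process extends each $x\succeq\sigma$ of length $n_i$ to a string $x^+$ of length $n$, at each step taking the first child on which $Q$ does not increase. The *target* $D$ is the set of streams that extend one of the strings $x^+$.

Given any first $n_i$ bits extending $\sigma$, this target has probability exactly $\delta$. So under $P$ it is independent of those bits, and any two targets in different blocks are independent.

**Counting targets.** Call a target $D$ *spoiled* if $P(D\cap B)>\delta/2$. If there are at least $w$ spoiled targets and $w\delta\le1/2$, then inclusion–exclusion gives
$$P(B)\ge\frac{w\delta}{2}-\frac{w^2\delta^2}{2}\ge\frac{w\delta}{4}.$$
Equation 8 rules out the integer $w=1/(2\delta)$. The inequality therefore applies to the full number of spoiled targets, which is at most $4Z\omega/\delta=4ZI$. By step (b), each label has at most one unspoiled target. Hence there are at most $5ZI$ targets in all.

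Divide the targets of each process into consecutive *batches* of $I$, the last possibly incomplete. There are at most $5Z$ complete batches. A process that places a target has $g\le|\Pi_{\le k}|\le Z-1$, so there are at most $Z$ incomplete ones. The total is less than $7Z$.

**Betting on a batch.** Associate with each batch the gambler who stakes everything on $\sigma$ and then has capital
$$H(x)=2^{|\sigma|}\left[1+\frac1I\sum_{D\text{ in the batch}}\left(\frac{P(D\mid x)}{\delta}-1\right)\right],\qquad x\succeq\sigma.$$
This is a nonnegative martingale. Where his capital is zero, let him bet evenly.

A target in a block with $n_i\ge|x|$ contributes zero to the sum. So $H(x)$ can be computed exactly by running the process through its blocks with $n_i<|x|$. If the process never hangs, this algorithm computes a gambling function. At every string $x^+$ of a target in the batch,

$$H(x^+)\ge\frac{2^{|\sigma|}}{I\delta}=2^{f(k)}. \tag{9}$$

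The procedure for $j$ dovetails all the processes, and lists the algorithm for a batch when the first target of that batch is placed. By the count above, every batch has a program satisfying Equation 7.

**Choosing $\tau$.** Take $g=|T_{\le k}|$, which is at most $2^k$ by Kraft's inequality. This process never hangs, so some label $(g,V)$ occurs on infinitely many of its blocks. Since $V\subseteq R(n)$ for infinitely many $n$, we have $V\subseteq T$. Condition 5 holds by step (a). For large $n$ we have $R(n)_{\le k}=T_{\le k}$, so step (a) also gives

$$T_{(r,k]}\subseteq V. \tag{10}$$

This label has an unspoiled target. Otherwise its finitely many targets would all eventually pass the check in step (b), and a further one would be placed. Let $D$ be the unspoiled target, in block $i$.

Since $V\subseteq T_{>r}$, we have $Q(\sigma)\le G(\sigma)<1/32$. Let $A$ be the event that $Q$ reaches $1/8$ by level $n_i$. Ville's inequality gives $P(A)\le1/4$, and independence gives $P(D\cap A)\le\delta/4$. As $P(D\cap B)\le\delta/2$, some stream lies in $D$ but in neither $A$ nor $B$. Let $\tau$ be its prefix of length $n_{i+1}$. Since $Q$ does not increase within the block,

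$$Q<1/8\quad\text{and}\quad Y\le1\qquad\text{throughout }[\sigma,\tau]. \tag{11}$$

**Renewing the guard.** Put
$$G'=2\,(Q+LW_{r'})+\tfrac14\,S_{T_{(r,r']}}.$$
This has the form required by Definition 4. On $[\sigma,\tau]$, Conditions 10 and 11 give
$$LW_{r'}\le Y/8\le1/8,\qquad S_{T_{(r,r']}}\le S_V+S_{\Pi_{>k}}\le Q+Y<2.$$
Hence $G'<1$ throughout $[\sigma,\tau]$.

Now let $\rho\succeq\sigma$ be any $G'$-reachable string, and let $q$ be total. If $|q|\le r$, then $s_q(\rho)\le4$ by Lemma 3. If $|q|>r$, then $s_q$ occurs in $G'$ with coefficient at least $1/4$, so again $s_q(\rho)\le4$. Thus $G'$ is a guard at $\sigma$ and $\tau$ is reachable. This proves statement (1).

Finally, let $q$ be the theory for the batch containing $D$. By Equations 7 and 9, allowing a factor of two for rounding,
$$s_q(\tau)\ge2^{f(k)-\ell(q)-1}\ge c.$$
Since $\tau$ is safe, the first inequality also gives $\ell(q)\ge f(k)-3>M$. This proves statement (2). ∎

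## 6. FAILING TO CONVERGE

Lemmas 2 and 4 supply infinitely many contenders. It remains to make the rule select versions of them that the data later refute. For this we give those versions a constant advantage in length, much as Hutter and Muchnik [2004] give a large weight to a misbehaving component of a universal mixture.

**Theorem 3.** For every unbounded padding $h$ there is a stream $b$ for which the following statements hold, with lengths measured using $h$:

(1) For every universal machine, the fair coin is optimal for $b$.

(2) For every bounded surcharge $e$, including $e=0$, there is a universal machine such that, for infinitely many $n$, every theory selected by the $e$-rule at $b_{1:n}$ gives probability zero to $b_{n+1}$.

(3) For every universal machine there is a constant $C$ such that, for infinitely many $n$, some theory $q$ with $d(b_{1:n}\|q)\le C$ gives probability zero to $b_{n+1}$.

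*Proof.* Fix a universal machine $U$. Start from the guard $W_0$ and apply Lemmas 2 and 4 alternately, letting $M$ tend to infinity. This produces a stream $b$ whose prefixes are all safe, and on which infinitely many theories attain a score of at least $c$.

Safety and the inequality $q\le2\tilde q$ give
$$\ell(q)-\log q(b_{1:n})\ge n-3 \tag{12}$$
for every theory $q$ and every $n$. So the fair coin is optimal for $U$. Changing the universal machine changes the minimum in Equation 1 by a bounded amount, which proves statement (1). In particular, $b$ contains infinitely many ones.

For statement (2), choose $a\ge1$ such that $e$ is constant from $a$ onward. Since $f$ has bounded increments, there is a rational $\gamma>0$ with
$$\gamma\le c\,2^{f(k)-f(k+a)}\quad\text{for all }k.$$
For each $U$-program $q$, define an algorithm $A_q$ as follows. To bet after $x$, it first waits for level $|x|+1$ of $q$. It is *triggered* if some $y\preceq x$ satisfies
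$$2^{|y|-f(|q|+a)}\,\tilde q(y)\ge\gamma.$$
If triggered, it stakes everything on 0. Otherwise it bets as $\tilde q$ does. Thus $A_q$ computes a gambling function exactly when $q$ is total.

Choose $a'\ge a$ with $2^{3-a'}<\gamma$, and define
$$U'(0^aq)=A_q,\qquad U'(1^{a'}q)=U(q).$$
This is a universal machine, and the surcharge is the same for all its programs. The $e$-rule at $b_{1:n}$ therefore selects the theories $z$ that maximize the value $2^{n-\ell(z)}z(b_{1:n})$.

By Equation 12, a theory $1^{a'}q$ always has value at most $2^{3-a'}<\gamma$. An untriggered theory $0^aq$ also has value below $\gamma$. So whenever the maximum is at least $\gamma$, every selected theory stakes everything on 0.

Let $q$ be one of the infinitely many $U$-theories that attain the score $c$. Then $A_q$ is first triggered along $b$ at some time $n_0\ge\ell(q)+\log\gamma$. At that time $0^aq$ has value at least $\gamma$, and the value doubles with each following zero. Let $n\ge n_0$ be least with $b_{n+1}=1$. Every theory selected at $b_{1:n}$ gives probability zero to $b_{n+1}$. These times $n$ are unbounded, which proves statement (2).

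Statement (3) follows by taking $e=0$ and translating the selected $U'$-theories to the given machine at constant cost. ∎

A theory that gives probability zero to an observed bit has no capital afterward, and is not optimal. Theorems 1 and 3 thus determine exactly which surcharges suffice.

**Corollary.** Let $h$ be a padding and $e$ a surcharge. The $e$-rule converges for every universal machine, on every stream that has an optimal theory, if and only if $h$ is bounded or $e$ is unbounded.

The choice of machine in statement (2) cannot be avoided when the fair coin is optimal. Let $U''(1111q)=U(q)$, and let $U''(0q)$ compute the gambling function $(\tilde q(x)+2^{-|x|})/2$. For a theory $q$, the program $0q$ is at least three bits shorter than $1111q$ and gives the data at least a quarter as much probability. Only programs of the form $0q$ are therefore selected, and each of those is optimal whenever the coin is. Statement (3) is the form of the failure that holds for all machines.

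## 7. SUMMARY AND DISCUSSION

Pednault's convergence problem has a negative answer in general. His second charge for program length can be reduced to any unbounded nondecreasing function of that length. If a guarantee is wanted for all universal machines, it can be dropped exactly when the padding is bounded.

The example also limits how far his hypothesis can be weakened. With $h(k)=k$, MDL in the padded language is his rule in the unpadded one. So for that rule it is not enough, on every machine, that some theory stay within a constant of the minimum of the rule's own objective.

There is no conflict with the results that hold with probability one. The stream of Theorem 3 bounds the winnings of every computable gambler, but the Solovay argument in Theorem 1 shows that it is not Martin-Löf random. A related distinction is known for partial randomness, where $K(b_{1:n})-sn$, for rational $0<s<1$, can be bounded below without tending to infinity [Reimann and Stephan 2006]. That result concerns literal descriptions of prefixes. The theories that memorize a string form an enumerable set, so by Theorem 2 they cannot supply infinitely many $C$-contenders here.

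Theorem 2 also says something about what can be known of the selected theories. Fix any sound, effectively axiomatized formal system. The programs that it proves to be theories form an enumerable set. Hence, among the infinitely many refuted theories selected in Theorem 3, all but finitely many cannot be proved in that system to define gambling functions at all.

Two questions remain. The construction gives infinitely many nonoptimal selections, and we do not know whether all sufficiently late selections can be nonoptimal. We also do not know whether, for an unbounded padding, exact MDL fails on every universal machine once the optimal theory is allowed to differ from the fair coin.
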